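# OPTIMALITY CONDITIONS FOR ANALYTIC PROGRAMS WITH AN ERROR BOUND OF ORDER ABOVE 2/3

Claude

*Autonomous unpublished manuscript*

Majthay's second order conditions for quadratic programming are shown to characterize the local minimum points of the analytic problem

minimize $f(x)$, subject to $g(x)\ge 0$,

provided that the constraints are metrically subregular at the point considered and that the Kuhn–Tucker system has, at each multiplier, a local error bound of Hölder order greater than $2/3$. The minimum point need not be isolated and the multiplier need not be unique. At the order $2/3$ both necessity and sufficiency can fail. For subanalytic data with $\alpha$-Hölder second derivatives the characterization holds above the order $(1+\alpha)/(1+2\alpha)$, which is best possible for every rational $\alpha\in(0,1]$.

## Introduction

McCormick [15] showed that, under a second order constraint qualification, a local minimum point has a multiplier for which the Hessian of the Lagrangian is nonnegative on the cone of critical directions. Majthay [14], and subsequently Contesse [5], found that in quadratic programming this condition is sufficient as well. The later work closest to ours falls into three groups.

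(1) The characterization was carried to quadratic problems in infinite dimensions by Borwein [4], and to piecewise linear-quadratic programs by Cui, Chang, Hong and Pang [6]. It fails already for cubic polynomials. For these, in the unconstrained case, Ahmadi and Zhang [1] supplied the missing third order condition.

(2) Error bounds can replace the quadratic structure in some situations. For an isolated Kuhn–Tucker point, a Lipschitz error bound amounts to noncriticality of the multiplier, and this turns the necessary condition into the usual strict sufficient one; see [10]. For unconstrained problems, Yue, Zhou and So [20, Corollary 1] proved that second order critical points are local minima if their set has a Lipschitz error bound and its level sets are separated. Pham [18] uses Łojasiewicz inequalities to decide unconstrained minimality from a Taylor polynomial.

(3) With nonlinear constraints even the necessity is delicate. Under the Mangasarian–Fromovitz qualification the multiplier may have to depend on the critical direction [3, 9]. A single multiplier is usually obtained from rank assumptions on the constraints; see [2] for recent results.

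Every analytic program has a local error bound of some Hölder order $\gamma\in(0,1]$, by the Łojasiewicz inequality, and quadratic programs have $\gamma=1$ [19]. We determine how far $\gamma$ may fall before Majthay's theorem is lost. For analytic data and metrically subregular constraints, the theorem holds whenever $\gamma>2/3$ at all multipliers, and each of its two implications can fail at $\gamma=2/3$. No isolatedness, strict complementarity or rank condition is assumed, and the sufficiency needs no constraint qualification. Examples show that orders strictly between $2/3$ and $1$ do occur, and that no order below $1$ is enough for merely $C^\infty$ data.

Several ingredients of the proof are borrowed. The passage from an error bound to an estimate of function values follows [12, 13]. Expanding the minimum over a small ball in powers of the radius is the method of [17], and the comparison of a function with its radial derivative is familiar from [11]. The step which produces the number $2/3$ is Lemma 5, where the defect in Euler's identity for the Lagrangian is evaluated at two neighbouring points.

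## Nonlinear programming

Let $x^*\in\mathbb R^n$ be a feasible point of the problem

$$\min f(x),\qquad g(x)=(g_1(x),\dots,g_m(x))^{\mathrm T}\ge0. \tag{1}$$

An equation may be entered as two inequalities. We assume that near $x^*$ the functions $f$ and $g_i$ are subanalytic and twice differentiable, and that their second derivatives are Hölder continuous with exponent $\alpha\in(0,1]$. Analytic functions satisfy this with $\alpha=1$.

Put $L(x,u)=f(x)-u^{\mathrm T}g(x)$, and for $z=(x,u)$ let

$$F(z)=\big(\nabla_xL(x,u),\ \min\{u,g(x)\}\big),$$

the minimum being taken componentwise. The zeros of $F$ are the Kuhn–Tucker pairs. We denote their set by $Z$, and write $\Lambda=\{u\mid (x^*,u)\in Z\}$ for the set of multipliers. An *error bound of order* $\gamma\in(0,1]$ holds at $\bar z\in Z$ if, for some constant $C$,

$$\operatorname{dist}(z,Z)\le C\|F(z)\|^\gamma\quad\text{for all } z \text{ near }\bar z. \tag{2}$$

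The constraints are *metrically subregular* at $x^*$ if

$$\operatorname{dist}(x,\{g\ge0\})\le C\|\min\{g(x),0\}\|\quad\text{for all } x\text{ near }x^*. \tag{3}$$

This is so for affine constraints and under the Mangasarian–Fromovitz qualification.

Let $H$ be the Jacobian of $g$ at $x^*$, with rows $H_i$. Let $I^*=\{i\mid g_i(x^*)=0\}$ and $Q_u=\nabla^2_{xx}L(x^*,u)$. The critical cone is

$$W=\{w\mid \nabla f(x^*)^{\mathrm T}w\le0,\ \ H_iw\ge0\ \ (i\in I^*)\}.$$

If $u^*\in\Lambda$ and $J^*=\{i\mid u_i^*>0\}$, then $W$ is also given by $H_iw=0$ for $i\in J^*$ and $H_iw\ge0$ for $i\in I^*\setminus J^*$. Majthay's condition on $u^*$ therefore reads

$$w^{\mathrm T}Q_{u^*}w\ge0\quad\text{for all }w\in W. \tag{4}$$

**Theorem.** *Let $f$ and $g$ be as above, and let*

$$\gamma>\frac{1+\alpha}{1+2\alpha}, \tag{5}$$

*which for analytic data means $\gamma>2/3$. Assume (3), and assume an error bound of order $\gamma$ at $(x^*,u)$ for every $u\in\Lambda$. Then the following statements are equivalent.*

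*(a) $x^*$ is a local minimum point of (1).*

*(b) Some $u^*\in\Lambda$ satisfies (4).*

*(c) $\Lambda$ is nonempty and every $u^*\in\Lambda$ satisfies (4).*

*(d) There is a bounded subset of $\Lambda$ which contains, for each $w\in W$, a vector $u$ with $w^{\mathrm T}Q_uw\ge0$.*

*The implication from (b) to (a) does not need (3), and needs the error bound only at the pair $(x^*,u^*)$ in (b).*

For a quadratic program $F$ is piecewise affine, so (2) holds with $\gamma=1$ by Robinson's theorem on polyhedral multifunctions [19]. Thus the theorem of [14] is included.

**Proof.** Deleting the constraints outside $I^*$ preserves the hypotheses and does not affect (a)–(d). We may therefore assume

$$x^*=0,\qquad f(0)=0,\qquad g(0)=0.$$

Then $\Lambda=\{u\ge0\mid H^{\mathrm T}u=\nabla f(0)\}$. Norms are Euclidean, and $C$ denotes constants which may change from line to line. We use Hoffman's bound [8]: the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation, the constant depending only on the coefficient matrix.

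We begin with a form of the classical necessary condition (compare [9]).

**Lemma 1.** *Let $U\subset\mathbb R^m_+$ be nonempty, compact and convex. If $0$ is a local minimum point of $\max_{u\in U}L(\cdot,u)$, then for each $w\in W$ there is $u\in U\cap\Lambda$ with $w^{\mathrm T}Q_uw\ge0$.*

*Proof.* For $u\ge0$ and $w\in W$ we have $\nabla_xL(0,u)^{\mathrm T}w\le0$. Hence, for any $v\in\mathbb R^n$ and $s\downarrow0$,

$$L(sw+\tfrac12s^2v,u)\le\tfrac12s^2\big[\nabla_xL(0,u)^{\mathrm T}v+w^{\mathrm T}Q_uw\big]+o(s^2),$$

uniformly on $U$. So the maximum of the bracket over $U$ is nonnegative for each $v$. The bracket is affine in $u$ and in $v$. By the minimax theorem a single $u\in U$ makes it nonnegative for all $v$. For this $u$ we have $\nabla_xL(0,u)=0$ and $w^{\mathrm T}Q_uw\ge0$. ∎

Suppose (a) holds. Comparing $x$ with a nearest feasible point and using (3), we find a constant $T$ such that

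$$0\le f(x)+T\|\min\{g(x),0\}\|=\max\{L(x,u)\mid u\ge0,\ \|u\|\le T\}$$

near $0$. Lemma 1 now gives (d). Since (c) trivially implies (b), it remains to derive (a) from (b) and (c) from (d). Four more lemmas will serve both purposes.

Fix $u^*\in\Lambda$. For $t\ge0$ define

$$\begin{aligned}P_t(x)&=\max\{L(x,u)\mid u\ge0,\ \|u-u^*\|\le t\}\\&=\min_{y\ge0}\big\{L(x,u^*)+(u^*)^{\mathrm T}y+t\|g(x)-y\|\big\}.\end{aligned} \tag{6}$$

The two expressions agree by the minimax theorem, applied to $L(x,u)+u^{\mathrm T}y$ with $\|u-u^*\|\le t$ and $y\ge0$. For small $r\ge0$ put

$$\varphi(r,t)=-\min_{\|x\|\le r}P_t(x).$$

This function is continuous and subanalytic; see [7] for the closure properties of subanalytic sets. It is nonnegative because $P_t(0)=0$, and it is convex in $t$ by the second line of (6). We write $\varphi_r,\varphi_t$ for its partial derivatives. Consider the condition

$(S_t)$ for each $w\in W$ there is $u\in\Lambda$ with $\|u-u^*\|\le t$ and $w^{\mathrm T}Q_uw\ge0$.

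Note that $(S_0)$ is (4). The next lemma plays the part of Lemma 2 in [14].

**Lemma 2.** *If $(S_\tau)$ holds, there are positive constants $c_1$ and $C$ such that $\varphi(r,t)\le Cr^{2+\alpha}$ for all small $r$ and all $t\ge\tau+c_1r$.*

*Proof.* Let $\|x\|\le r$, and let $w$ be the projection of $x$ on $W$, so that $\|w\|\le r$. Let $\lambda$ be the multiplier which $(S_\tau)$ provides for $w$. We have $\nabla f(0)^{\mathrm T}x=\lambda^{\mathrm T}Hx$, and $\lambda$ stays in a fixed bounded set. So Hoffman's bound gives, for every $y\ge0$,

$$\|x-w\|\le C\big(\|Hx-y\|+\lambda^{\mathrm T}y\big)\le C\big(\|g(x)-y\|+\lambda^{\mathrm T}y+r^2\big).$$

From $w^{\mathrm T}Q_\lambda w\ge0$ we get $x^{\mathrm T}Q_\lambda x\ge-Cr\|x-w\|$. Taylor's formula then yields a constant $c_1$ with

$$L(x,\lambda)\ge-c_1r\big(\|g(x)-y\|+\lambda^{\mathrm T}y\big)-Cr^{2+\alpha}.$$

The ball of radius $c_1r$ about $\lambda$ lies in the ball of radius $t$ about $u^*$. Using (6) with centre $\lambda$, we obtain for $c_1r\le1$

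$$P_t(x)\ge\min_{y\ge0}\big\{L(x,\lambda)+\lambda^{\mathrm T}y+c_1r\|g(x)-y\|\big\}\ge-Cr^{2+\alpha}.\qquad∎$$

**Lemma 3.** *Let $\varphi$ be differentiable at $(r,t)$, where $r,t>0$. Then there are vectors $x$, $u\ge0$ and $y\ge0$, with $\|x\|\le r$ and $\|u-u^*\|\le t$, such that*

$$u^{\mathrm T}y=0,\qquad L(x,u)=-\varphi,\qquad \nabla_xL(x,u)=-\frac{\varphi_r}{r}\,x,\qquad g(x)-y=\frac{\varphi_t}{t}\,(u-u^*). \tag{7}$$

*Moreover, $\|x\|=r$ if $\varphi_r\ne0$, and $\|u-u^*\|=t$ if $\varphi_t\ne0$.*

*Proof.* Let $x$ minimize $P_t$ on the ball of radius $r$. If $\|x\|<r$, then $\varphi(\cdot,t)$ is constant on $[\|x\|,r]$, so $\varphi_r=0$, and $x$ is an unconstrained local minimum point. If $\|x\|=r$, we use the inequality $P_t(\xi)\ge-\varphi(\|\xi\|,t)$, which is an equality at $\xi=x$. In both cases the directional derivative satisfies

$$P_t'(x;h)\ge-\varphi_r\,x^{\mathrm T}h/r\quad\text{for all }h.$$

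By Danskin's formula, $P_t'(x;\cdot)$ is the support function of the set of gradients $\nabla_xL(x,u)$, where $u$ runs through the maximizers in (6). This set is compact and convex, so it contains $-\varphi_rx/r$. This gives $u$.

Let $y$ be a minimizer in (6). Both ends of the chain

$$\begin{aligned}L(x,u)&\le L(x,u)+u^{\mathrm T}y\\&=L(x,u^*)+(u^*)^{\mathrm T}y+(u-u^*)^{\mathrm T}(y-g(x))\\&\le L(x,u^*)+(u^*)^{\mathrm T}y+t\|y-g(x)\|\end{aligned}$$

equal $P_t(x)$. Hence $u^{\mathrm T}y=0$, and $u-u^*=t(y-g(x))/\|y-g(x)\|$ unless $y=g(x)$. Finally, for every $t'>0$,

$$-\varphi(r,t')\le P_{t'}(x)\le-\varphi(r,t)+(t'-t)\|g(x)-y\|,$$

whence $\varphi_t=-\|g(x)-y\|$. ∎

**Lemma 4.** *Let $\tau\ge0$ and $\kappa_1<\kappa_2$. Suppose that $\tau+\kappa r>0$ and $\varphi(r,\tau+\kappa r)>0$ for $\kappa_1\le\kappa\le\kappa_2$ and $0<r\le r_0$. Then there are $\kappa\in(\kappa_1,\kappa_2)$, $c>0$ and a real number $b$ such that, on the ray $t=\tau+\kappa r$, the function $\varphi$ is differentiable for small $r>0$ and*

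$$\varphi=(c+o(1))r^{b+1},\qquad \varphi_r+\kappa\varphi_t=((b+1)c+o(1))r^{b},\qquad |\varphi_r|+|\varphi_t|=O(r^b). \tag{8}$$

*Proof.* We use Puiseux's theorem with a parameter [16]. If $\Phi(\kappa,r)$ is continuous and subanalytic on $[\kappa_1,\kappa_2]\times[0,r_0]$, there is an integer $q\ge1$ such that, for all but finitely many $\kappa_0$, the function $\Phi(\kappa,s^q)$, $s\ge0$, extends analytically to a neighbourhood of $(\kappa_0,0)$.

Apply this to $\Phi(\kappa,r)=\varphi(r,\tau+\kappa r)$, and write the extension as $\sum_j a_j(\kappa)s^j$. Let $a_j$ be the first coefficient which is not identically zero, and choose $\kappa$ with $c=a_j(\kappa)\ne0$. Then $c>0$. Put $b=j/q-1$. Since $\Phi_r=\varphi_r+\kappa\varphi_t$ and $\Phi_\kappa=r\varphi_t$, termwise differentiation gives (8). ∎

The last lemma concerns the following situation. We have a ray as in Lemma 4 with $b\ge1+\alpha$, and at its points the vectors $x,u,y$ of Lemma 3. Along some sequence $r\to0$ the pairs $z=(x,u)$ tend to a point $\bar z=(0,\bar u)\in Z$, at which an error bound of order $\gamma>1/(1+\alpha)$ holds. (This inequality is weaker than (5).) Let $z'=(x',u')$ be a point of $Z$ nearest to $z$, and put

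$$d=\|z-z'\|,\qquad \varepsilon=\|\nabla_xL(z)\|+\|g(x)-y\|.$$

Since $\min\{u,y\}=0$, we have $\|F(z)\|\le\varepsilon$. By (7), (8) and (2),

$$\varepsilon=O(r^b),\qquad d=O(r^{\gamma b})=o(r). \tag{9}$$

**Lemma 5.** *In this situation*

$$(2\gamma-1)\,b\le1. \tag{10}$$

*Suppose further that for each term of the sequence there is $\lambda\in\mathbb R^m$ with*

$$H^{\mathrm T}\lambda=\nabla f(0),\qquad \|u-\lambda\|=O(r),\qquad \lambda^{\mathrm T}y=\lambda^{\mathrm T}g(x')=0, \tag{11}$$

$$(u-\lambda)^{\mathrm T}(g(x)-y)=\kappa r\varphi_t+O(r^2d). \tag{12}$$

*Then*

$$(1-\gamma)\,b\ge\alpha, \tag{13}$$

*and consequently (5) is false.*

*Proof.* First, $f$ vanishes at all Kuhn–Tucker pairs near $\bar z$. Otherwise the curve selection lemma [7] gives a continuous arc $(x(s),u(s))$ in $Z$ which starts at $\bar z$, is differentiable for $s>0$, and has $f(x(s))\ne0$ for $s>0$. The function $s'\mapsto u(s)^{\mathrm T}g(x(s'))$ is nonnegative and vanishes at $s'=s$. Therefore

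$$\frac{d}{ds}f(x(s))=u(s)^{\mathrm T}\frac d{ds}g(x(s))=0,$$

which is a contradiction. Thus $L(z')=f(x')=0$ for small $r$.

Next,

$$L(x,u)-L(x,u')=(u')^{\mathrm T}y+(u'-u)^{\mathrm T}(g(x)-y)\ge-\varepsilon d,$$

so that

$$\varphi\le\varepsilon d-L(x,u'). \tag{14}$$

The function $L(\cdot,u')$ vanishes at $x'$ together with its gradient, so $L(x,u')=O(d^2)$. By (8) and (9) we get $r^{b+1}=O(r^{2\gamma b})$. This is (10).

Now put $\zeta_0=(0,\lambda)$ and

$$R(\zeta)=\nabla L(\zeta)^{\mathrm T}(\zeta-\zeta_0)-2L(\zeta),$$

where $\nabla L$ is the gradient in all $n+m$ variables. By (11) and $g(0)=0$ we have $\nabla L(\zeta_0)=0$. The Hessian of $L$ is $\alpha$-Hölder for small $x$ and bounded $u$. Hence

$$\nabla R(\zeta)=\nabla^2L(\zeta)(\zeta-\zeta_0)-\nabla L(\zeta)=O(\|\zeta-\zeta_0\|^{1+\alpha}).$$

Both $z$ and $z'$ lie within $O(r)$ of $\zeta_0$, so

$$R(z)-R(z')=O(r^{1+\alpha}d).$$

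At $z'$ we have $R(z')=-(u'-\lambda)^{\mathrm T}g(x')=0$. At $z$ we use $(u-\lambda)^{\mathrm T}y=0$ together with (7), (12) and (8):

$$\begin{aligned}R(z)&=2\varphi-r\varphi_r-(u-\lambda)^{\mathrm T}(g(x)-y)\\&=2\varphi-r(\varphi_r+\kappa\varphi_t)+O(r^2d)\\&=((1-b)c+o(1))\,r^{b+1}+O(r^2d).\end{aligned}$$

Since $b>1$, it follows that $r^{b+1}=O(r^{1+\alpha+\gamma b})$. This is (13).

Finally, $2\gamma-1>0$, so (13) and (10) give

$$\alpha(2\gamma-1)\le(1-\gamma)\,b\,(2\gamma-1)\le1-\gamma.$$

This says that $\gamma\le(1+\alpha)/(1+2\alpha)$. ∎

*From (b) to (a).* Let $u^*$ satisfy (4), and suppose that $0$ is not a local minimum point. At feasible points $P_t\le f$, so $\varphi(r,t)>0$ whenever $r>0$. Take $c_1$ from Lemma 2 with $\tau=0$, and apply Lemma 4 to the interval $[c_1,c_1+1]$. On the resulting ray $t=\kappa r$, Lemma 2 shows that $b\ge1+\alpha$.

Since $\|u-u^*\|\le\kappa r$, the pairs $z$ tend to $(0,u^*)$. For small $r$ both $u_i$ and $u_i'$ are positive for $i\in J^*$, whence

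$$y_i=g_i(x')=0\quad\text{for } i\in J^*. \tag{15}$$

Thus $\lambda=u^*$ satisfies (11). It satisfies (12) as well, because Lemma 3 gives $(u-u^*)^{\mathrm T}(g(x)-y)=t\varphi_t=\kappa r\varphi_t$. Lemma 5 now contradicts (5). We have used neither (3) nor the error bound at any other pair.

*From (d) to (c).* Taking $w=0$ in (d) shows that $\Lambda\ne\emptyset$. Let $u^*\in\Lambda$ be arbitrary. Then $(S_t)$ holds for large $t$, and by compactness there is a least $\tau\ge0$ for which $(S_\tau)$ holds. We must show that $\tau=0$. Suppose that $\tau>0$. By Lemma 1, $\varphi(r,t)>0$ whenever $r>0$ and $t<\tau$.

For $N\subset\{1,\dots,m\}$ consider the affine set

$$A_N=\{\lambda\in\mathbb R^m\mid H^{\mathrm T}\lambda=\nabla f(0),\ \ \lambda_i=0\ \ (i\in N)\}.$$

If $\|x\|\le r$, $\|u-u^*\|\le\tau$ and $\|\nabla_xL(x,u)\|\le r$, then $\|H^{\mathrm T}u-\nabla f(0)\|\le Cr$. If in addition $A_N\neq\emptyset$ and $|u_i|\le r$ for $i\in N$, Hoffman's bound gives

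$$\operatorname{dist}(u,A_N)\le c_2r. \tag{16}$$

Here $c_2$ does not depend on $r$, $x$, $u$ or $N$.

Apply Lemma 4 to the interval $[-c_2-2,\,-c_2-1]$. We obtain a ray $t=\tau+\kappa r$ with $\kappa<-c_2$. Put $t_1=\tau+c_1r$, with $c_1$ from Lemma 2. Since $P_0=L(\cdot,u^*)$, we have $\varphi(r,0)=O(r^2)$. By convexity in $t$,

$$\varphi(r,t)\le(1-t/t_1)\,\varphi(r,0)+(t/t_1)\,\varphi(r,t_1)=O(r^{2+\alpha})$$

on the ray. So again $b\ge1+\alpha$.

Choose a sequence $r\to0$ along which $u$ converges to some $\bar u$. By (7) and (8), $\bar u\in\Lambda$, and we are in the situation of Lemma 5. Passing to a subsequence, we may assume that

$$N=\{i\mid u_i=0\text{ or }u_i'=0\}$$

is a fixed set. For $i\in N$ we have $|u_i|\le d=o(r)$, so $\bar u\in A_N$. For $i\notin N$ we have $y_i=g_i(x')=0$.

Let $\lambda$ be the point of $A_N$ nearest to $u$. For small $r$, (16) shows that $\lambda$ satisfies (11) and that

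$$\|\lambda-u^*\|\le t+c_2r<\tau. \tag{17}$$

We claim that

$$\varphi_t=O(rd). \tag{18}$$

This needs proof only if $\varphi_t\ne0$ for infinitely many terms. In that case $\|\bar u-u^*\|=\tau$, by Lemma 3. Fix one point $\lambda_1\in A_N$ satisfying (17), and put $e=\bar u-\lambda_1$. Then

$$H^{\mathrm T}e=0,\qquad e^{\mathrm T}y=e^{\mathrm T}g(x')=0,$$

$$e^{\mathrm T}(\bar u-u^*)=\tau^2-(\lambda_1-u^*)^{\mathrm T}(\bar u-u^*)>0.$$

The gradient of $e^{\mathrm T}g$ vanishes at $0$, so it is $O(r)$ on the segment from $x$ to $x'$. By (7),

$$\frac{\varphi_t}{t}\,e^{\mathrm T}(u-u^*)=e^{\mathrm T}\big(g(x)-g(x')\big)=O(rd).$$

The coefficient of $\varphi_t$ has a positive limit, and (18) follows.

Since $\|g(x)-y\|=|\varphi_t|$, both $(u-\lambda)^{\mathrm T}(g(x)-y)$ and $\kappa r\varphi_t$ are $O(r^2d)$. Hence (12) holds, and Lemma 5 contradicts (5). Thus $\tau=0$, and the theorem is proved. ∎

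A lower order suffices when the Hessian is nonnegative on the whole subspace determined by $J^*$. Under strict complementarity, that is, when $J^*=I^*$, this is the same as (4).

**Proposition.** *Let $f$ and $g$ be as above, and let $u^*\in\Lambda$. Suppose that $w^{\mathrm T}Q_{u^*}w\ge0$ whenever $H_iw=0$ for all $i\in J^*$. If an error bound of order $\gamma>1/(1+\alpha)$ holds at $(x^*,u^*)$, then $x^*$ is a local minimum point.*

**Proof.** Suppose not. The argument from (b) to (a) still gives (13), (14) and (15). Since $1-\gamma<\alpha/(1+\alpha)$, (13) implies $b>1+\alpha$.

By (15), $|H_i(x-x')|\le\varepsilon+Crd$ for $i\in J^*$. So $x-x'$ lies within $C(\varepsilon+rd)$ of a subspace on which $Q_{u^*}$ is nonnegative. Therefore

$$L(x,u')\ge\tfrac12(x-x')^{\mathrm T}Q_{u^*}(x-x')-Cr^\alpha d^2\ge-C(\varepsilon d+r^\alpha d^2).$$

Now (14) and (9) give $r^{b+1}=O(r^{(1+\gamma)b}+r^{\alpha+2\gamma b})$. Hence $\gamma b\le1$ or $(2\gamma-1)b\le1-\alpha$. Both are impossible when $\gamma>1/(1+\alpha)$ and $b>1+\alpha$. ∎

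For rational $\alpha$, the function $-|x|^{2+\alpha}$ on the real line shows that this order cannot be lowered.

When the constraints are linear, the hypothesis of the theorem can be stated without multipliers, by means of the residual used by Luo and Tseng [13].

**Corollary.** *Let $f$ be as above and $x^*\in\mathcal H=\{x\mid Hx\ge h\}$. Let $\Pi$ be the projection on $\mathcal H$, and let $S$ be the set of Kuhn–Tucker points of $f$ on $\mathcal H$. Suppose that, for some $\gamma\le1$ satisfying (5),*

$$\operatorname{dist}(x,S)\le C\|x-\Pi(x-\nabla f(x))\|^\gamma\quad\text{for all }x\in\mathcal H\text{ near }x^*.$$

*Then $x^*$ is a local minimum point of $f$ on $\mathcal H$ if and only if $x^*\in S$ and $w^{\mathrm T}\nabla^2f(x^*)w\ge0$ for all $w\in W$.*

**Proof.** Take $x^*=0$ and retain only the binding rows of $H$. This changes neither $\mathcal H$ nor $S$ near $0$. Condition (3) holds by Hoffman's bound, so it is enough to verify (2).

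Let $z=(x,u)$ be near a point of $\{0\}\times\Lambda$. Put $\varepsilon=\|F(z)\|$ and $B=\{i\mid u_i>H_ix\}$. All $u_i$ and $H_ix$ are at least $-\varepsilon$. Moreover, $|H_ix|\le\varepsilon$ on $B$ and $|u_i|\le\varepsilon$ off $B$. Hoffman's bound gives a pair $(\hat x,\hat u)$ within $C\varepsilon$ of $z$ such that

$$H\hat x\ge0,\qquad \hat u\ge0,\qquad H_i\hat x=0\ \ (i\in B),\qquad \hat u_i=0\ \ (i\notin B).$$

Then $\hat x=\Pi(\hat x-H^{\mathrm T}\hat u)$ and $\|\nabla f(\hat x)-H^{\mathrm T}\hat u\|\le C\varepsilon$. Since $\Pi$ is nonexpansive, the hypothesis provides $x'\in S$ with

$$\|x'-x\|+\|\nabla f(x')-H^{\mathrm T}\hat u\|\le C\varepsilon^\gamma.$$

Let $I'=\{i\mid H_ix'=0\}$. For each of the finitely many sets $I'$ which occur, fix a vector $e$ with $H_ie=0$ on $I'$ and $H_ie>0$ off $I'$; the point $x'$ shows that one exists. Then $e^{\mathrm T}\nabla f(x')=0$, and so

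$$\sum_{i\notin I'}\hat u_iH_ie=e^{\mathrm T}(H^{\mathrm T}\hat u-\nabla f(x'))=O(\varepsilon^\gamma).$$

Thus $\hat u$ violates the consistent system $H^{\mathrm T}v=\nabla f(x')$, $v\ge0$, $v_i=0$ $(i\notin I')$ by $O(\varepsilon^\gamma)$. Hoffman's bound gives a multiplier for $x'$ within $C\varepsilon^\gamma$ of $u$, which proves (2). ∎

## Examples

In each example $x^*=0$. The point $z$ is close to $\{0\}\times\Lambda$, and $\varepsilon=\|F(z)\|$. We use repeatedly that a constraint value and its multiplier are both at least $-\varepsilon$, and that one of the two is at most $\varepsilon$. We write $s_+=\max\{s,0\}$.

**Example 1. Sufficiency fails when (5) is an equality.** Let $\alpha\in(0,1]$ be rational, $x\in\mathbb R^3$ and $\rho=\|x\|$. Consider

$$\min\ x_1x_2+\tfrac12x_2^2-\rho^{1+\alpha}x_2,\qquad x_1\ge0,\ \ x_2\ge0.$$

The objective is semialgebraic and has $\alpha$-Hölder second derivatives. For $\alpha=1$ it is a cubic polynomial. The multiplier $u^*=0$ satisfies (4), since $2w_1w_2+w_2^2\ge0$ for $w_1,w_2\ge0$. But $f(0,s^{1+\alpha},s)\le-\frac12s^{2+2\alpha}$ for $s>0$, so the origin is not a local minimum point.

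With $\beta=(1+\alpha)\rho^{\alpha-1}x_2$ we have

$$\nabla f=\big(x_2-\beta x_1,\ \ x_1+x_2-\rho^{1+\alpha}-\beta x_2,\ \ -\beta x_3\big),\qquad |\beta x_i|\le2\rho^\alpha|x_2|.$$

Every point with $x_2=0$ and $x_1\ge\rho^{1+\alpha}$ is a Kuhn–Tucker point, with multiplier $(\partial_1f,\partial_2f)$. From $u_2\ge-\varepsilon$ we get $x_1-\rho^{1+\alpha}\ge-C(\varepsilon+|x_2|)$. We therefore reach such a point by setting $x_2=0$ and increasing $x_1$ by $C(\varepsilon+|x_2|)$. Hence

$$\operatorname{dist}(z,Z)\le C(\varepsilon+|x_2|).$$

Suppose $|x_2|>12\varepsilon$. Then $x_2>\varepsilon$ and $u_1>\varepsilon$, so $|x_1|\le\varepsilon$ and $|\partial_2f|\le2\varepsilon$. It follows that $x_2/2\le\rho^{1+\alpha}+3\varepsilon$, and thus $x_2\le4\rho^{1+\alpha}$. In particular $|x_3|\ge\rho/2$ near the origin, and

$$\varepsilon\ge|\beta x_3|\ge\tfrac12\rho^\alpha x_2\ge\tfrac18\,x_2^{(1+2\alpha)/(1+\alpha)}.$$

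So (2) holds with $\gamma=(1+\alpha)/(1+2\alpha)$.

**Example 2. Necessity fails at the order $2/3$.** In the variables $\xi,\eta\in\mathbb R$ and $y\in\mathbb R^4$ consider

$$\min\ \eta+y_1y_2+\tfrac12y_2^2+y_3y_4+\tfrac12y_4^2,\qquad y\ge0,\quad \eta+\xi y_2\ge0,\quad \eta-\xi y_4\ge0.$$

Denote the multipliers by $u_1,\dots,u_4,\lambda,\mu$. Feasibility forces $\eta\ge0$, so the origin is a global minimum point. The Mangasarian–Fromovitz qualification holds there.

The set $\Lambda$ is given by $u_i=0$, $\lambda,\mu\ge0$ and $\lambda+\mu=1$. The critical cone is given by $\eta=0$, $y\ge0$. Half the Hessian form is

$$y_1y_2+\tfrac12y_2^2-\lambda\xi y_2+y_3y_4+\tfrac12y_4^2+\mu\xi y_4.$$

It equals $-\lambda^2/2$ at $\xi=1$, $y=(0,\lambda,0,0)$, and $-\mu^2/2$ at $\xi=-1$, $y=(0,0,0,\mu)$. Thus no multiplier satisfies (4).

The set $Z$ contains all pairs with

$$\eta=y_2=y_4=u_1=u_3=0,\qquad \lambda+\mu=1,\qquad u_2=y_1-\lambda\xi,\qquad u_4=y_3+\mu\xi,$$

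and $y_1,y_3,u_2,u_4,\lambda,\mu\ge0$. At $z$ one of $\lambda,\mu$ exceeds $\varepsilon$, so $|\eta|\le\varepsilon+|y_2|+|y_4|$. Adjusting $\lambda,\mu$ and then increasing $y_1,y_3$ as needed, we obtain

$$\operatorname{dist}(z,Z)\le C(\varepsilon+|y_2|+|y_4|).$$

If $y_2>2\varepsilon$, then $u_1>\varepsilon$, so $|y_1|\le\varepsilon$ and $|u_2|\le\varepsilon$. The same reasoning applies to $y_4$. In all cases, therefore,

$$-\varepsilon\le y_2\le(\lambda\xi)_++3\varepsilon,\qquad -\varepsilon\le y_4\le(-\mu\xi)_++3\varepsilon.$$

By symmetry assume $\xi\ge0$. Then $|y_4|\le4\varepsilon$ and $\eta\ge-C\varepsilon$. Since $\partial_\xi L=\mu y_4-\lambda y_2$, we also have $|\lambda y_2|\le C\varepsilon$. If $y_2>6\varepsilon$, then $y_2\le2\lambda\xi$ and $\lambda>\varepsilon$. Hence $\eta+\xi y_2\le\varepsilon$, and

$$y_2^3\le2(\lambda y_2)(\xi y_2)\le C\varepsilon^2.$$

So (2) holds with $\gamma=2/3$ at every multiplier.

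**Example 3. Orders strictly between $2/3$ and $1$ occur.** Let $k\ge6$ be even, put $s=y_1+y_2-\xi^k$, and consider

$$\min\ \xi^2y_1^2+s^2,\qquad y_1\ge0,\ \ y_2\ge0.$$

From $u_2\ge-\varepsilon$ we get $s\ge-\varepsilon$. If $s>2\varepsilon$, both multipliers would exceed $\varepsilon$, giving $y_1,y_2\le\varepsilon$ and $s\le2\varepsilon$. Thus $|s|\le2\varepsilon$. The points $y=(0,\xi^k)$, $u=0$ lie in $Z$, so $\operatorname{dist}(z,Z)\le C(\varepsilon+|y_1|)$.

If $y_1>6\varepsilon$, then $y_1\le2\xi^k$ and $\xi^2y_1\le C\varepsilon$, whence $y_1^{1+2/k}\le C\varepsilon$. So (2) holds with $\gamma=k/(k+2)$, and $y_1=0$ on $Z$ near the origin.

At $y=(\xi^k,0)$, $u=0$ the distance to $Z$ is at least $\xi^k$, while $\varepsilon=O(\xi^{k+2})$ and $f=\xi^{2k+2}$. Hence the order $k/(k+2)$ is exact. The theorem applies here, although there is neither a Lipschitz error bound nor quadratic growth away from the set of minimum points.

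**Example 4. For $C^\infty$ data no order below $1$ is enough.** Let $(e_0,e_1,e_2,e_3)=(1,-3,3,-1)$. The spline $B(s)=\sum_{i=0}^3e_i(s-i)_+^2$ is positive on $(0,3)$ and zero elsewhere. On $[0,3]$ it satisfies $|B'(s)|\ge2\operatorname{dist}(s,\{0,\frac32,3\})$.

For $k\ge1$ put $\xi_k=2^{-k}$. Choose a $C^\infty$ function $\chi_k\ge0$ which is supported in $|\xi-\xi_k|<\xi_k/4$, equals a constant $\delta_k>0$ for $|\xi-\xi_k|\le\xi_k/8$, and has its derivatives of orders $0,\dots,k$ bounded by $2^{-k}$. With $\sigma_k=\xi_k\delta_k^k/24$ define

$$p_i(\xi)=\sum_k\chi_k(\xi)(\xi-\xi_k-i\sigma_k),\qquad i=0,1,2,3.$$

These functions are $C^\infty$ and vanish at $0$ with all their derivatives. We minimize

$$f(\xi,y)=\sum_{i=0}^3|e_i|\big(y_i-(-1)^ip_i(\xi)\big)^2-p_0(\xi)^2-3p_2(\xi)^2,\qquad y\ge0.$$

At the origin the gradient vanishes and the Hessian is positive semidefinite, so (4) holds. For fixed $\xi$ the minimum is attained at $y_i(\xi)=((-1)^ip_i(\xi))_+$, with value

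$$V(\xi)=-\sum_ie_i\,p_i(\xi)_+^2.$$

This equals $-\delta_k^2\sigma_k^2B((\xi-\xi_k)/\sigma_k)$ on $[\xi_k,\xi_k+3\sigma_k]$ and is zero outside these intervals. The origin is therefore not a local minimum point.

As a function of $y_i$, the expression $\min\{y_i,\partial f/\partial y_i\}$ increases with slope at least $1$ and vanishes at $y_i(\xi)$. Hence $z$ lies within $C\varepsilon$ of the point $(\xi,\,y(\xi),\,\nabla_yf(\xi,y(\xi)))$, and

$$|V'(\xi)|=|\partial_\xi f(\xi,y(\xi))|\le C\varepsilon.$$

That point is a Lipschitz function of $\xi$, and it belongs to $Z$ when $V'(\xi)=0$. So $\operatorname{dist}(z,Z)\le C(\varepsilon+D)$, where $D$ is the distance from $\xi$ to the zeros of $V'$.

If $D>0$, then $\xi\in[\xi_k,\xi_k+3\sigma_k]$ for some $k$, and $D\le\sigma_k\le\delta_k^k$. Consequently

$$C\varepsilon\ge|V'(\xi)|\ge\delta_k^2D\ge D^{1+2/k}.$$

Since $k\to\infty$ as $\xi\to0$, the error bound (2) holds with every order $\gamma<1$. Subanalyticity therefore cannot be omitted from the theorem.
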